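# How Far Beyond Hypercontractivity? Exact Asymptotics of Rényi Contraction for Product Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi strong data-processing constant $\eta_n$ of $n$ uses of a channel is at most a constant $h$ given by hypercontractivity. We determine the asymptotic size of the difference. Fix an order $1<\alpha<\infty$, an i.i.d. reference input, and a finite indecomposable channel whose output is not independent of its input. We prove that $h-\eta_n\sim\big(h\ln n/(2\sigma bn)\big)^{1/\sigma}$, where $b>0$ and $\sigma\in[1,2]$ are single-letter quantities. The logarithm comes from a universal correction: over all blocklengths, the largest output divergence at input divergence at most $D$ is $h\big(D-\frac12\ln(1+D)\big)+O(1)$. Our main tool is a dimension-free weak-type hypercontractive inequality with the same logarithmic gain as Talagrand's convolution bound. It also strengthens the hypercontractive converse for distilling $k$ common bits by order $\log k$ bits, uniformly in the number of samples.

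## I. Introduction

A noisy channel makes distributions harder to distinguish, and a strong data-processing inequality (SDPI) measures this loss. Since Ahlswede and Gács [1], such inequalities have been studied alongside hypercontractivity. The SDPI constant $\eta_\alpha(\mu,K)$ of Rényi divergence is investigated in [2], [3]. For $\alpha>1$, an argument of Raginsky [4] bounds it by a constant $h$ determined by hypercontractivity. Hommura Moore and Esposito [5] derive communication converses in terms of $\eta_n:=\eta_\alpha(\mu^{\otimes n},K^{\otimes n})$. They show that $\eta_n\le h$, so their converses are at least as strong as the hypercontractive ones. We ask how large the advantage $h-\eta_n$ is.

We answer this for each fixed $\alpha\in(1,\infty)$ and every finite indecomposable channel with dependent input and output. The difference is positive for every $n$, and
$$h-\eta_n\sim\Big(\frac{h\ln n}{2\sigma b\,n}\Big)^{1/\sigma}$$
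(Theorem IV.4). Here $b$ and $\sigma\in[1,2]$ describe how a single-letter operator norm grows once hypercontractivity fails. The binary symmetric channel with uniform input has $\sigma=2$. The Z-channel of [5] has $\sigma=1$ at all orders except possibly one, and a suitable erasure channel has $\sigma=3/2$. We also determine the largest output divergence at a given input divergence up to an additive constant, uniformly in $n$, at rates bounded away from saturation (Theorem IV.3).

The first-order form of this last problem is known. Yu [6] gives nonlinear single-letter inequalities that are exponentially sharp on finite alphabets, and [7], [8] treat the Boolean cube. We therefore claim no novelty for the first-order term, or for the bare limit $\eta_n\to h$. The first-order curve has slope $h$ at the origin, so it cannot separate $\eta_n$ from $h$.

The separation comes from an anticoncentration inequality (Theorem III.1). Talagrand [9] conjectured that noise on the cube improves Markov's inequality in $L^1$ by a factor $\sqrt{\ln t}$. After the Gaussian case [10], [11] and work of Chen [12], the conjecture was proved by Lu, Guo and Fang [13]. Marsh [14] extended it to strictly positive finite kernels. We obtain the same gain from $L^q$ to weak $L^r$ for all $1<q<r<\infty$, including the critical hypercontractive exponents, and we allow kernels with zeros. From Shaposhnikov's proof of the conjecture [15] we borrow the stopped likelihood martingale and the comparison across a level set. His variance estimate uses a mixture of product measures, which the $r$-th power of a smoothed function need not be. We replace it with a complex perturbation of the channel.

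Finally, we apply the inequality to communication-assisted agreement distillation [5], [16], and we work out three examples.

## II. Preliminaries

We write $p'=p/(p-1)$ for the Hölder conjugate and $\ln_+=\max(\ln,0)$. Divergences are in nats. The order $\alpha\in(1,\infty)$ is fixed, and $q:=\alpha'$.

### A. Markov kernels

Let $K$ be a channel between finite sets $\mathsf X$ and $\mathsf Y$. Assume that $\mu$ and $\pi:=\mu K$ have full support, and let $(X,Y)\sim\mu\otimes K$. Put $Kg(x)=\mathbb E[g(Y)|X=x]$ and $K^\star f(y)=\mathbb E[f(X)|Y=y]$. Unless indicated otherwise, norms and expectations refer to $\mu$, $\pi$ or their products.

The pair $(\mu,K)$ is *indecomposable* if the bipartite graph with edges $\{(x,y):K(y|x)>0\}$ is connected. **Throughout, $(\mu,K)$ is indecomposable and $X,Y$ are not independent.** In the excluded cases, $\eta_n=h\in\{0,1\}$ for every $n$.

A *density* is a function $a\ge0$ on $\mathsf X$ with $\mathbb Ea=1$. We set
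$$H(a)=\mathbb E[a\ln a],\qquad v(a)=\mathbb E(a-1)^2,\qquad \mu_*=\min_x\mu(x).$$
Then $a\le1/\mu_*$ and $0\le H(a)\le H_0:=\ln(1/\mu_*)$.

### B. Rényi divergence, SDPI constant

We have $D_\alpha(\nu\|\mu)=q\ln\|d\nu/d\mu\|_\alpha$, so by duality
$$D_\alpha(\nu K\|\pi)=q\ln\max\{\mathbb E_\nu[Kg]:g\ge0,\ \|g\|_q=1\}.\tag{1}$$
Define
$$\eta_n=\sup_{\nu\ne\mu^{\otimes n}}\frac{D_\alpha(\nu K^{\otimes n}\|\pi^{\otimes n})}{D_\alpha(\nu\|\mu^{\otimes n})},\qquad
\Gamma_n(D)=\max_{D_\alpha(\nu\|\mu^{\otimes n})\le D}D_\alpha(\nu K^{\otimes n}\|\pi^{\otimes n}).$$
Let $\beta$ be the least exponent such that $\|K^\star f\|_\alpha\le\|f\|_\beta$ for all $f$, and let $h=\alpha'/\beta'$. Our assumptions give $1<\beta<\alpha$ [1], so $0<h<1$.

### C. Operator norms

For $\theta\in[0,1]$, put $r=q/\theta$, $p=r'$, and
$$N=\|K\|_{L^q\to L^r}=\|K^\star\|_{L^p\to L^\alpha}\ge1,\qquad \kappa(\theta)=q\ln N.$$
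Thus $\kappa(\theta)=0$ exactly when $\theta\ge h$.

Let $0<\theta<1$. We call $g\ge0$ *extremal at $\theta$* if $\|g\|_q=1$ and $\|Kg\|_r=N$. We then call $a=(Kg/N)^r$ an *extremal density*. By the equality case of Hölder's inequality, the functions $a^{1/p}$ are exactly the nonnegative unit maximizers of $K^\star:L^p\to L^\alpha$.

Below, $\theta$ ranges over a compact interval $I\subset(0,1)$. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\mu,K,\alpha,I$. Some come from compactness and are not explicit.

**Lemma II.1.**

(a) The function $\kappa$ is convex and continuous on $[0,1]$. For $0<\theta<1$, $-\partial\kappa(\theta)$ is the convex hull of the values $H(a)$ over extremal densities $a$.

(b) Extremal functions and densities are bounded below by a positive constant, uniformly for $\theta\in I$.

*Proof.* For fixed nonzero $g\ge0$, the map $\theta\mapsto q\ln\|Kg\|_{q/\theta}$ is convex by Hölder's inequality. Its derivative is $-H\big((Kg)^r/\|Kg\|_r^r\big)\in[-H_0,0]$. Part (a) follows from the formula for the subdifferential of a maximum over a compact set.

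An extremal $g$ also maximizes among signed functions, so it satisfies the Lagrange equation $K^\star((Kg)^{r-1})=N^rg^{q-1}$. If $g(y)=0$, then $Kg$ vanishes at all neighbors of $y$, and hence $g$ vanishes at all their neighbors. Connectedness would give $g\equiv0$. Thus $g>0$, and compactness gives (b). ∎

## III. Weak-type hypercontractivity

Since $q\le r$, the norm of $K^{\otimes n}:L^q\to L^r$ is $N^n$. The next theorem improves the tail bound that follows from this by Markov's inequality.

**Theorem III.1.** Let $\theta\in I$ and $n\ge1$, and let $g\ge0$ on $\mathsf Y^n$ satisfy $\|g\|_q=1$. Put $F=N^{-n}K^{\otimes n}g$ and $s=\|F\|_r\in(0,1]$. Then for all $t>0$,
$$\mu^{\otimes n}(F>t)\le\frac{C\,s^{r-1}}{t^r\sqrt{1+\ln_+(t/s)}}.$$

The analogue with $q=r=1$ is false in this generality. For an erasure channel, the indicator of an unerased word is mapped to a multiple of a point indicator.

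We first prove three single-letter lemmas. For a density $a$ and a *complex* function $g$ on $\mathsf Y$ with $\|g\|_q=1$, Hölder's inequality gives
$$\mathbb E[a^{1-\theta}|Kg|^q]\le\|Kg\|_r^q\le\|K|g|\|_r^q\le N^q.\tag{2}$$
Let $\Delta=N^q-\mathbb E[a^{1-\theta}|Kg|^q]$ be the deficit.

**Lemma III.2.** There is $\delta\in(0,1)$, uniform for $\theta\in I$, with the following property. If $\Delta\le\delta$, then $a,|g|,|Kg|\ge\delta$ pointwise, and
$$Kg=za^{1/r}+O(\sqrt\Delta)$$
for some $z\in\mathbb C$ with $\delta\le|z|\le N$.

*Proof.* If $\Delta=0$, equality holds throughout (2). Then $|g|$ is extremal, $|Kg|=K|g|$, and $a$ is the associated density. Lemma II.1(b) and compactness in $(\theta,a,g)$ give $\delta$ and the lower bounds.

Assume $\Delta\le\delta$ and write $g=|g|\omega$ with $|\omega|=1$. We have
$$\Delta\ge\mathbb E\big[a^{1-\theta}\big((K|g|)^q-|Kg|^q\big)\big]$$
and
$$(K|g|)^2(x)-|Kg|^2(x)=\tfrac12\sum_{y,y'}K(y|x)K(y'|x)\,|g(y)g(y')|\,|\omega(y)-\omega(y')|^2.$$
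Hence $|\omega(y)-\omega(y')|=O(\sqrt\Delta)$ whenever $y,y'$ have a common neighbor. By connectedness this holds for all $y,y'$. So $Kg=\omega_0|Kg|+O(\sqrt\Delta)$ for a constant $\omega_0$ of modulus one.

Next let $\tilde a=|Kg|^r/\|Kg\|_r^r$. Both $a$ and $\tilde a$ take values in a fixed compact subset of $(0,\infty)$, so
$$\Delta\ge\|Kg\|_r^q\;\mathbb E\big[(1-\theta)a+\theta\tilde a-a^{1-\theta}\tilde a^\theta\big]\ge C^{-1}\,\mathbb E(a-\tilde a)^2.$$
The claim follows with $z=\omega_0\|Kg\|_r$. ∎

Fix this $\delta$. For a density $a$, put $\bar a=\max(a,\delta)$ and $\xi=\xi(x,x')=(\bar a(x')/\bar a(x))^{1/r}$. Define a linear operator on functions on $\mathsf X$ by
$$L_aF(x)=\sum_{x'}\mu(x')\Big\{(a(x)-a(x'))_+F(x)-(a(x')-a(x))_+\big[r\xi^{r-1}F(x')-(r-1)\xi^rF(x)\big]\Big\}.$$
Its entries are $O(\sqrt{v(a)})$. Part (a) of the next lemma is an $L^r$ version of the edge inequality in [15].

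**Lemma III.3.**

(a) For $F\ge0$ and $t>0$,
$$t^r\,\mathbb E[\mathbf 1_{F>t}(a-1)]\le\mathbb E[\mathbf 1_{F>t}F^{r-1}L_aF].$$

(b) If $a\ge\delta$, then $\mathbb E[a^{1-1/r}L_a(a^{1/r})]=0$.

*Proof.* The tangent to $u\mapsto u^r$ at $\xi F(x)$ gives
$$F(x)^{r-1}\big[r\xi^{r-1}F(x')-(r-1)\xi^rF(x)\big]\le F(x')^r.$$
Put $w(x,x')=\mu(x)\mu(x')(a(x')-a(x))_+$. For every $A\subset\mathsf X$ we obtain
$$\mathbb E[\mathbf 1_AF^{r-1}L_aF]\ge\sum_{x,x'}w(x,x')F(x')^r\big(\mathbf 1_A(x')-\mathbf 1_A(x)\big).\tag{3}$$
If $A=\{F>t\}$, replacing $F(x')^r$ by $t^r$ increases no summand. Since $\sum_x(w(x,x')-w(x',x))=\mu(x')(a(x')-1)$, this proves (a).

If $a\ge\delta$ and $F=a^{1/r}$, then $F(x')=\xi F(x)$, so (3) is an equality. Taking $A=\mathsf X$ proves (b). ∎

**Lemma III.4.** There is $C_1\ge1$ such that, for every density $a$ and every $\lambda\in\mathbb C$ with $|\lambda|\le1$, the operator
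$$g\longmapsto a^{1/q-1/r}(\mathrm{Id}+\lambda L_a)Kg$$
has norm at most $Ne^{C_1|\lambda|^2v(a)}$ from complex $L^q(\pi)$ to $L^q(\mu)$.

*Proof.* Let $\|g\|_q=1$, $F=Kg$ and $\epsilon=|\lambda|\sqrt{v(a)}=O(1)$. We claim that
$$\mathbb E\big[a^{1-\theta}\big(|F+\lambda L_aF|^q-|F|^q\big)\big]\le C\epsilon\sqrt\Delta+C\epsilon^2.\tag{4}$$
The left side is always $O(\epsilon)$, which settles the case $\Delta>\delta$.

If $\Delta\le\delta$, then $|F|\ge\delta$, and by Taylor's formula the left side equals
$$q\operatorname{Re}\big(\lambda\,\mathbb E[a^{1-\theta}|F|^{q-2}\overline F\,L_aF]\big)+O(\epsilon^2).$$
By Lemma III.2, replacing $F$ by $za^{1/r}$ changes the first term by $O(\epsilon\sqrt\Delta)$. The expectation then becomes $|z|^q\,\mathbb E[a^{1-1/r}L_a(a^{1/r})]$, which vanishes by Lemma III.3(b). This proves (4).

The $q$-th power of the norm of the image of $g$ is therefore at most
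$$N^q-\Delta+C\epsilon\sqrt\Delta+C\epsilon^2\le N^q+C'\epsilon^2\le N^qe^{C'\epsilon^2}.\qquad∎$$

*Proof of Theorem III.1.* Put $\ell=r\ln(t/s)$. Markov's inequality suffices if $\ell<2$, so assume $\ell\ge2$.

Let $G=(F/s)^r$ and $G_i=\mathbb E[G|x_1,\dots,x_i]$. Write $G_i=\prod_{j\le i}a_j(x_j)$, where $a_j$ is a density depending on $x_1,\dots,x_{j-1}$; take $a_j\equiv1$ if $G_{j-1}=0$. Let $\tau$ be the first $i$ with $G_i>e^\ell$, or $n$ if there is none. Then $\chi_i=\mathbf 1_{i\le\tau}$ depends only on $x_1,\dots,x_{i-1}$, and $G_\tau\le e^\ell/\mu_*$. Set
$$V=\sum_i\chi_iv(a_i),\qquad \mathcal LF=\sum_i\chi_iL_{a_i}F,$$
where $L_{a_i}$ acts on the $i$-th coordinate.

*Step 1: the level set.* On $\{F>t\}=\{G>e^\ell\}$ we have
$$\sum_i\chi_i(a_i(x_i)-1)\ge\ln G_\tau\ge\ell.$$
Apply Lemma III.3(a) in coordinate $i$ with the others fixed, multiply by $\chi_i$, average, and sum over $i$. This gives
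$$t^r\ell\,\mu^{\otimes n}(F>t)\le\mathbb E[F^{r-1}|\mathcal LF|]=s^{r-1}\,\mathbb E[G^{1-1/r}|\mathcal LF|].\tag{5}$$

*Step 2: complex perturbation.* Regard $K$ as the matrix $K(x,y)=K(y|x)$, and define
$$F_\lambda(x)=N^{-n}\sum_{y\in\mathsf Y^n}g(y)\prod_{i=1}^n\big[(\mathrm{Id}+\lambda\chi_iL_{a_i})K\big](x_i,y_i).$$
This is a polynomial in $\lambda$ with linear coefficient $\mathcal LF$. Let $|\lambda|=\lambda_0\in(0,1]$. For each fixed $x_1,\dots,x_{i-1}$, Lemma III.4 shows that
$$M_i=N^{-1}e^{-C_1\lambda_0^2\chi_iv(a_i)}\,a_i^{1/q-1/r}(\mathrm{Id}+\lambda\chi_iL_{a_i})K$$
is a contraction from $L^q(\pi)$ to $L^q(\mu)$.

Apply $M_1,\dots,M_n$ to $g$ in this order. The $i$-th application replaces $y_i$ by $x_i$ while $x_1,\dots,x_{i-1},y_{i+1},\dots,y_n$ stay fixed. By Fubini's theorem it does not increase the $L^q$ norm. Hence
$$\|e^{-C_1\lambda_0^2V}G^{1/q-1/r}F_\lambda\|_q\le1.$$
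Since $\mathcal LF$ is the average of $F_\lambda/\lambda$ over the circle $|\lambda|=\lambda_0$,
$$\|e^{-C_1\lambda_0^2V}G^{1/q-1/r}\mathcal LF\|_q\le1/\lambda_0.$$
Hölder's inequality now yields
$$\mathbb E[G^{1-1/r}|\mathcal LF|]\le\lambda_0^{-1}\big(\mathbb E[Ge^{\alpha C_1\lambda_0^2V}]\big)^{1/\alpha}.\tag{6}$$

*Step 3: an exponential moment.* Let $c_1=\mu_*^{3/2}/4$. Taylor's formula on $[0,1/\mu_*]$ gives
$$\mathbb E\,a^{1-1/\ell}\le1-c_1v(a)/\ell\le e^{-c_1v(a)/\ell}$$
for every density $a$. Conditioning one coordinate at a time, we get $\mathbb E[G_\tau^{1-1/\ell}e^{c_1V/\ell}]\le1$. As $V$ is determined at time $\tau$,
$$\mathbb E[Ge^{c_1V/\ell}]=\mathbb E[G_\tau e^{c_1V/\ell}]\le(e^\ell/\mu_*)^{1/\ell}\le e/\sqrt{\mu_*}.$$
Choose $\lambda_0^2=c_1/(\alpha C_1\ell)$. Then (5) and (6) give $t^r\mu^{\otimes n}(F>t)\le Cs^{r-1}/\sqrt\ell$, which proves the theorem. ∎

## IV. Rényi contraction of product channels

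### A. The contraction curve

Let
$$\psi(D)=D-\tfrac12\ln(1+D).$$
This function is strictly increasing on $[0,\infty)$, and $D/2\le\psi(D)\le D$.

**Proposition IV.1.** In the setting of Theorem III.1, if $D_\alpha(\nu\|\mu^{\otimes n})\le D$, then
$$\mathbb E_\nu F\le Cs^{1/p}e^{\psi(D)/r}.\tag{7}$$
Consequently, for all $\theta\in I$, $n\ge1$ and $D\ge0$,
$$\Gamma_n(D)\le n\kappa(\theta)+\theta\psi(D)+C.\tag{8}$$

*Proof.* Put $t_0=s^{1/p}e^{\psi(D)/r}$. Since $s\le1$, we have $\ln(t_0/s)\ge D/(2r)$. For $t\ge t_0$, Theorem III.1 therefore gives
$$\mu^{\otimes n}(F>t)\le Ce^{-D}(t_0/t)^r.$$
Integrating against $qt^{q-1}\,dt$ and using $r>q$, we obtain $\|(F-t_0)_+\|_q\le Ct_0e^{-D/q}$. Thus
$$\mathbb E_\nu F\le t_0+\|d\nu/d\mu^{\otimes n}\|_\alpha\,\|(F-t_0)_+\|_q\le Ct_0.$$
Inequality (8) follows from (1), (7) and $s\le1$. ∎

Conditioning on a threshold set matches this bound.

**Lemma IV.2.** There are constants $J_0,C_2\ge1$ with the following property. Let $a_1,\dots,a_n$ be extremal densities at $\theta\in I$, and suppose $J:=\sum_iH(a_i)\ge J_0$. Then some $\nu$ satisfies
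$$\psi\big(D_\alpha(\nu\|\mu^{\otimes n})\big)\le J+C_2,\qquad D_\alpha(\nu K^{\otimes n}\|\pi^{\otimes n})\ge n\kappa(\theta)+\theta J.$$

*Proof.* Let $S(x)=\sum_i\ln a_i(x_i)$ and $Q=\bigotimes_i(a_i\mu)$. By Lemma II.1(b), the summands are uniformly bounded, and both $H(a_i)$ and $\operatorname{Var}_{a_i\mu}(\ln a_i)$ are comparable to $(\max a_i-\min a_i)^2$. So under $Q$, the sum $S$ has mean $J$ and variance $\asymp J$, and its Berry–Esseen error is $O(J^{-1/2})$.

Choose a large constant $w$, and then a large $J_0$. We get $Q(J\le S\le J+w)\ge J^{-1/2}$. The set $A=\{S\ge J\}$ thus satisfies
$$\mu^{\otimes n}(A)=\mathbb E_Q[e^{-S}\mathbf 1_A]\ge e^{-J-w}J^{-1/2}.$$
Take $\nu=\mu^{\otimes n}(\cdot\,|A)$. Its divergence is $-\ln\mu^{\otimes n}(A)\le J+\frac12\ln J+w$, which gives the first claim.

Let $g$ be the tensor product of the extremal functions associated with the $a_i$. On $A$ we have $K^{\otimes n}g=N^ne^{S/r}\ge N^ne^{J/r}$. The second claim follows from (1). ∎

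Define the first-order curve
$$\Theta(u)=\min_{0\le\theta\le1}\{\kappa(\theta)+\theta u\},\qquad u\ge0.$$
It is nondecreasing and 1-Lipschitz, with $\Theta(0)=0$. It saturates at $\kappa(0)=\max_xD_\alpha(K(\cdot|x)\|\pi)>0$.

**Theorem IV.3.**

(a) Fix $u_0>0$ with $\Theta(u_0)<\kappa(0)$. Uniformly for $n\ge1$ and $0\le D\le nu_0$,
$$\Gamma_n(D)=n\,\Theta\Big(\frac{D-\frac12\ln(1+D)}{n}\Big)+O(1).$$

(b) Uniformly for $D\ge0$,
$$\sup_n\Gamma_n(D)=h\big(D-\tfrac12\ln(1+D)\big)+O(1).$$

The constants depend only on $\mu,K,\alpha$ and, in (a), on $u_0$.

*Proof.* For $u\le u_0$, a minimizer $\theta$ in the definition of $\Theta(u)$ can be chosen at most $h$, and it satisfies $\kappa(\theta)\le\Theta(u_0)<\kappa(0)$. It therefore lies in a fixed compact interval $I\subset(0,1)$. The upper bound in (a) is now (8).

For the lower bound, put $nu=\psi(D)-C_2-H_0$. If $nu<J_0$, the main term is bounded and there is nothing to prove. Otherwise, take a minimizer $\theta\in I$ for this $u$. By Lemma II.1(a), there are extremal densities with $H(a^-)\le u\le H(a^+)$. Start from $n$ copies of $a^-$ and replace them by $a^+$ one at a time until $nu\le J\le nu+H_0$. Lemma IV.2 gives
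$$\Gamma_n(D)\ge n\Theta(u)\ge n\Theta(\psi(D)/n)-C_2-H_0.$$

The upper bound in (b) is (8) at $\theta=h$. For the lower bound, let $n\to\infty$ in (a) and use $\Theta(u)/u\to h$ as $u\downarrow0$. ∎

### B. The SDPI constant

We can now answer the question of the introduction.

**Theorem IV.4.** Let $(\mu,K)$ be finite and indecomposable, with $X,Y$ not independent, and let $1<\alpha<\infty$.

(a) There are $b>0$ and a rational $\sigma\in[1,2]$ such that $\kappa(h-\epsilon)\sim b\epsilon^\sigma$ as $\epsilon\downarrow0$. We have $\sigma=1$ exactly when some extremal density at $h$ is nonconstant. In that case $b$ is the largest value of $H(a)$ among these densities.

(b) We have $\eta_n<h$ for every $n$, and
$$h-\eta_n\sim\Big(\frac{h\ln n}{2\sigma b\,n}\Big)^{1/\sigma}\qquad(n\to\infty).$$

*Proof of (a).* By Lemma II.1(b), for $\theta$ near $h$, $\kappa(\theta)$ is the maximum of the real-analytic function $q\ln(\|Kg\|_{q/\theta}/\|g\|_q)$ over a fixed compact box of positive $g$. So $\kappa$ is globally subanalytic near $h$. A globally subanalytic function that is positive on $(0,\epsilon_0)$ is asymptotic at $0$ to $b\epsilon^\sigma$, with $b>0$ and $\sigma\in\mathbb Q$ [17]. Lemma II.1(a) then gives $\sigma\ge1$ and the description of the case $\sigma=1$.

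Suppose $\sigma>1$. For $\phi$ with $\mathbb E\phi=0$ and $\mathbb E\phi^2=1$, put
$$W_p(t)=\ln\|1+tK^\star\phi\|_\alpha-\ln\|1+t\phi\|_p=\tfrac{t^2}2\big[(\alpha-1)\|K^\star\phi\|_2^2-(p-1)\big]+O(|t|^3).$$
This is analytic in $(p,t)$ near $(\beta,0)$. With $\epsilon=h-\theta=\alpha'(1/p-1/\beta)$, we have
$$W_p(t)=W_\beta(t)+\tfrac12(\beta-p)t^2(1+O(|t|)),\qquad \alpha'(\beta-p)\sim\beta^2\epsilon.\tag{9}$$

For $p<\beta$, a nonnegative mean-one maximizer $1+t\phi$ of $K^\star:L^p\to L^\alpha$ has $W_p(t)>0$. As $p\uparrow\beta$ these maximizers tend to $1$, since only the constant is extremal at $h$. Fix a limit point $\phi$ of their directions. For this $\phi$, the quadratic coefficient of $W_\beta$ is nonnegative. But $W_\beta\le0$ on both sides of $0$, so its quadratic and cubic coefficients vanish.

By (9), $W_p(t)\ge(\beta-p)t^2/4-Ct^4$ for small $t$. Optimizing in $t$ gives $\kappa(h-\epsilon)\ge\epsilon^2/C$, so $\sigma\le2$. ∎

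*Proof of (b).* For a law $\nu$ on $\mathsf X^n$, write $D$ and $D^{\rm out}$ for its input and output divergences.

Suppose $0<D\le R$, and choose an integer $j$ with $R\le jD\le2R$. Applying (8) with $\theta=h$ to $\nu^{\otimes j}$ gives $jD^{\rm out}\le hjD-\frac h2\ln R+C$. So for all $R$ above a constant independent of $n$,
$$0<D\le R\quad\Longrightarrow\quad D^{\rm out}/D\le h-1/R.\tag{10}$$
Since $D\le nH_0$ always holds, this proves $\eta_n<h$.

Let $\epsilon_n=(h\ln n/(2\sigma bn))^{1/\sigma}$. Fix $c>0$, and put $\epsilon=c\epsilon_n$ and $\theta=h-\epsilon$. Then
$$n\kappa(\theta)\sim c^\sigma\frac h{2\sigma}\ln n.\tag{11}$$
It suffices to show that, for large $n$, $\eta_n\le\theta$ if $c<1$ and $\eta_n>\theta$ if $c>1$.

Let $c<1$. Choose $\zeta\in(c^\sigma,1)$ and $R=n^{\zeta/\sigma}$. If $D\ge R$, then (8) and (11) give, for large $n$,
$$D^{\rm out}\le\theta D+n\kappa(\theta)-\tfrac\theta2\ln R+C\le\theta D.$$
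If $D\le R$, the same conclusion follows from (10), because $\epsilon_n=o(1/R)$.

Let $c>1$, and let $a$ be an extremal density at $\theta$. Since $-H(a)\in\partial\kappa(\theta)$,
$$\kappa(h-\epsilon)/\epsilon\le H(a)\le\kappa(h-2\epsilon)/\epsilon.$$
Hence $J=nH(a)\asymp(\ln n)/\epsilon_n$, and $\ln J\sim(\ln n)/\sigma$. The law given by Lemma IV.2 has $D\le J+\frac12\ln J+O(1)$. Therefore
$$D^{\rm out}-\theta D\ge n\kappa(\theta)-\tfrac h2\ln J-O(1),$$
which is positive for large $n$ by (11). ∎

## V. Case study: agreement distillation

### A. Setting

Alice observes $X^n$ and Bob observes $Y^n$, with joint law $P=(\mu\otimes K)^{\otimes n}$. From $X^n$, Alice computes a key $Z\in\{0,1\}^k$ and an $m$-bit message. Bob estimates $Z$ from $Y^n$ and the message. All maps are deterministic, and Bob must succeed with probability at least $2^{-\gamma k}$, where $\gamma\ge0$. We assume $P(Z=z)\le2^{1-k}$ for all $z$, which includes the uniform keys of [5].

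For uniform keys and a fixed order $\alpha$, hypercontractivity gives
$$m\ge k(1-h-\alpha'\gamma);\tag{12}$$
see [5], [16]. The SDPI converse of [5] adds $k(h-\eta_n)$ bits, which vanishes as $n\to\infty$ with $k$ fixed. Their binary inversion adds at most $-\frac1{\alpha-1}\log_2(1-2^{-(\alpha-1)kh})$ bits, because the complementary term in the binary divergence is at most one. We obtain a gain that grows with $k$ and is uniform in $n$.

### B. Communication converses

**Corollary V.1.** Fix $\theta\in(0,1)$. For nonempty sets with $\mu^{\otimes n}(A)=e^{-d_A}$ and $\pi^{\otimes n}(B)=e^{-d_B}$,
$$P(A\times B)\le CN^n\,\frac{e^{-d_A/p}}{(1+d_A)^{1/(2r)}}\cdot\frac{e^{-d_B/q}}{(1+d_B)^{1/(2\alpha p)}}.$$

*Proof.* Take $g=e^{d_B/q}\mathbf 1_B$. The reverse channel satisfies our assumptions, with $(p,\alpha)$ in place of $(q,r)$ and the same norm $N$. Apply (7) to it with the law $\pi^{\otimes n}(\cdot|B)$, bounding its norm factor by one. By duality,
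$$s=N^{-n}\|K^{\otimes n}g\|_r\le C(1+d_B)^{-1/(2\alpha)}.$$
Now apply (7) to $K$, with this $g$ and $\nu=\mu^{\otimes n}(\cdot|A)$. ∎

**Theorem V.2.** Fix $\theta\in(0,1)$. Every protocol as above satisfies
$$m\ge k(1-\theta-\alpha'\gamma)-\frac{n\kappa(\theta)}{\ln2}+\frac12\Big(\alpha'-\frac1p\Big)\log_2k-C,$$
with $C$ independent of $n,k,\gamma$. In particular, for every $n$,
$$m\ge k(1-h-\alpha'\gamma)+\frac12\Big(\alpha'-\frac1\beta\Big)\log_2k-C.\tag{13}$$

*Proof.* If $k-m<\theta k/2$, the claim holds once $C$ is large. So assume $k-m\ge\theta k/2$.

Let $A_z=\{Z=z\}$, and let $B_z$ be the set of observations on which some message makes Bob output $z$. As in [5], [16],
$$\sum_z\pi^{\otimes n}(B_z)\le2^m,\qquad 2^{-\gamma k}\le\sum_zP(A_z\times B_z).$$
Put $\varphi(u)=u^{1/q}(1-\ln u)^{-1/(2\alpha p)}$, with $\varphi(0)=0$. On $(0,1]$, $\varphi$ increases and $\varphi(u)/u$ decreases. With $\bar u=2^{m-k}$, it follows that $\varphi(u)\le\varphi(\bar u)(1+u/\bar u)$. Hence
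$$\sum_z\varphi(\pi^{\otimes n}(B_z))\le2^{k+1}\varphi(\bar u).$$
Corollary V.1 now gives
$$2^{-\gamma k}\le CN^n\,2^{k/r+(m-k)/q}\,k^{-1/(2r)-1/(2\alpha p)}.$$
Take logarithms and use $q\big(\frac1r+\frac1{\alpha p}\big)=q-\frac1p$. ∎

**Remark V.3.** The logarithmic terms in Theorems IV.3 and IV.4 are exact. We do not claim that the coefficient of $\log_2k$ in (13) is optimal.

## VI. Examples

For binary inputs, the direction $\phi$ in (9) is unique up to sign. Suppose only the constant is extremal at $h$, and $W_\beta(t)\sim-Bt^{2j}$ as $t\to0$, with $B>0$. The maximizing $t$ tends to zero with $\epsilon$, so (9) gives
$$\kappa(h-\epsilon)\sim\max_{y\ge0}\big\{\tfrac12\beta^2\epsilon y-\alpha'By^j\big\}.\tag{14}$$

**Example VI.1 (Binary symmetric channel).** Take a uniform input and flip probability $(1-\rho)/2$, with $0<\rho<1$. Then $\beta=1+\rho^2(\alpha-1)$ and $h=\alpha\rho^2/\beta$.

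Gross's proof of hypercontractivity [18] integrates the inequality $H(1+y\phi)\le1-\sqrt{1-y^2}$ along the semigroup. This inequality is strict for $y\ne0$, since $\operatorname{artanh}y<y/\sqrt{1-y^2}$ on $(0,1)$. So only the constant is extremal at $h$.

The $t^4$ coefficient of $\ln\|1+t\phi\|_p$ is $(p-1)(3-p-p^2)/12$. Hence $j=2$ and
$$B=\tfrac1{12}\rho^2(\alpha-1)(1-\rho^2)\big(1+\rho^2(\alpha-1)^2\big).$$
By (14), $\sigma=2$ and $b=\beta^4/(16\alpha'B)$. Therefore
$$h-\eta_n\sim h\sqrt{\frac{(1-\rho^2)\big(1+\rho^2(\alpha-1)^2\big)}{3\beta^3}\cdot\frac{\ln n}n}.$$
For flip probability $0.1$ and $\alpha=2$, the constant in front of $\sqrt{(\ln n)/n}$ is about $0.165$.

For the same channel and $\gamma=0.01$, as in [5], the best order in (12) has $\alpha'=5.16$. Then (13) gives $m\ge0.2604\,k+2.14\log_2k-C$.

**Example VI.2 (Rare-event Z-channel).** As in [5], let $X\sim\operatorname{Bern}(\omega)$, $K(1|0)=0$ and $K(1|1)=\omega$, with $0<\omega<1$. If $\sigma>1$, the quadratic and cubic coefficients of $W_\beta$ vanish. These two conditions read
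$$\beta-1=\frac{\omega(\alpha-1)}{1+\omega},\qquad(\beta-2)(1-2\omega)=\frac{(\alpha-2)(1-2\omega^2)}{1+\omega},$$
and they force $\alpha=1/(1-\omega)$. At every other order, $\sigma=1$ and $h-\eta_n\sim h\ln n/(2bn)$.

**Example VI.3 (Erasure channel).** Take a uniform binary input, erasure probability $4/5$, and $\alpha=6$. For $f=1+t\phi$,
$$\|K^\star f\|_6^6=1+3t^2+3t^4+\tfrac15t^6=\|f\|_2^6-\tfrac45t^6.$$
Thus $\beta=2$, $h=3/5$, and only the constant is extremal. Here $j=3$ and $B=2/15$, so (14) gives $\sigma=3/2$ and $b=20/(3\sqrt6)$. Therefore
$$\frac35-\eta_n\sim\Big(\frac{3\sqrt6}{100}\cdot\frac{\ln n}n\Big)^{2/3}.$$
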